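\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Fc{\mathcal{F}}
\def\Vc{\mathcal{V}}
\def\d{\mathrm{d}}
\def\ee{\mathrm{e}}
\def\one{\mathbf{1}}

\title{A Coase theorem for market-making against strategic traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mean-field game in which a monopolistic market-maker answers the requests of anonymous market-takers. They follow Brownian signals with a private and a common component, and they are free to wait for a better price. Quotes are private and the market-maker cannot commit: in equilibrium, she gains nothing at first order by changing a small fraction of her quotes. Assuming that her inventory penalty is less than one third of that of the market-takers, we prove that equilibria exist, possibly with randomisation. In every one of them, outside short initial and final periods, the spread is of exact order $A^{-3/2}$, where $A$ is the rate of requests. Her monopoly rent vanishes as $A\to\infty$, whereas it stays bounded away from zero if she can commit. Without common noise, we also find a stationary solution in closed form.
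\end{abstract}

\section{Introduction}

A market-maker earns the difference between her ask and her bid, and loses business when she widens it. How much business she loses is the central input of her problem. In the models of Ho and Stoll \cite{HS}, Avellaneda and Stoikov \cite{AS}, and Gu\'eant, Lehalle, and Fernandez-Tapia \cite{GLF}, this input is a prescribed intensity function. Yet a client who turns down a quote can ask again, and what he accepts today depends on what he expects to be offered tomorrow. The demand faced by the market-maker is therefore a consequence of her own strategy.

\medskip
Baldacci, Bergault, and Possama\"i \cite{BBP} introduced strategic clients into this theory, through a game between a single market-maker and a mean-field of market-takers with private signals. In their model the influence goes one way, since the problem of the market-takers does not involve the market-maker's quotes. They conclude by proposing to add this dependence, together with a common noise in the signals, and point out that the problem then becomes much harder. Several later works let the two sides interact. In Bergault and S\'anchez-Betancourt \cite{BS} and Bergault, Cardaliaguet, and Yan \cite{BCY}, a broker faces many traders, but the cost she charges them is a fixed coefficient. Guo and Jin \cite{GJ} couple quoting and execution through prescribed intensities. Cartea, Mathieu, and S\'anchez-Betancourt \cite{CMS} let a monopolist commit to a linear quoting rule against an informed trader. We ask which spread a monopolist can sustain when all her clients optimise and she cannot commit.

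\medskip
For the seller of a durable good, the corresponding question goes back to Coase \cite{Coase}, who conjectured that frequent offers destroy monopoly power. Gul, Sonnenschein, and Wilson \cite{GSW} proved this for stationary equilibria with fixed valuations. The conclusion is fragile. It can fail because of reputation, see Ausubel and Deneckere \cite{AD} and, with entry of new buyers, Sobel \cite{Sobel}. It can also fail because costs are random, see Ortner \cite{Ortner}, or because they depend on the buyer's type, see Deneckere and Liang \cite{DL}. Changing valuations are studied by Biehl \cite{Biehl} over two periods, and by Garrett \cite{Garrett} under commitment. For dealers, Duffie, G\^arleanu, and Pedersen \cite{DGP} find, in a bargaining model with two investor types, that a monopolist's spread \emph{increases} when she is easier to contact. The answer is thus not clear in advance. A market-maker's demand is constantly renewed, her buyers later become sellers, and her opportunity cost of a trade depends on the client's private state.

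\medskip
In this paper we build a version of the game of \cite{BBP} which has both features proposed there. Each market-taker obtains a private two-way quote at rate $A$, and trades with the market-maker only. We depart from \cite{BBP} in that signals are Brownian, there is no exogenous price impact, and market-takers choose their sizes freely, as in Lagos and Rocheteau \cite{LR}. The market-maker accounts for the effect of a trade on her future business. We require of an equilibrium that she cannot gain, at first order, by changing a small fraction of her quotes. Every Nash equilibrium of our game has this property.

\medskip
Our main results assume that the inventory penalties $\phi$ of the market-maker and $\gamma$ of the market-takers satisfy $\phi<\gamma/3$. We show that equilibria exist on every horizon, if quotes may be randomised and may depend on an extraneous public signal. We then show that in \emph{every} equilibrium, outside initial and final periods of vanishing length,
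\[
\text{bid--ask spread}\ \asymp\ \eta A^{-3/2},
\]
where $\eta$ is the volatility of the private signals. Prices, inventories and payoffs converge to their competitive values. No stationarity, symmetry or Markov property of the equilibrium is assumed. By contrast, a market-maker who can commit keeps a rent of order one. To the best of our knowledge, this is the first Coase theorem for a two-sided dealer whose clients have diffusing private valuations.

\medskip
The paper is organised as follows. Section \ref{sec:motiv} explains the exponent $3/2$ informally, and Section \ref{sec:model} defines the game. Section \ref{sec:bands} reformulates it and states the main results. Section \ref{sec:stat} gives the explicit stationary solution. The proofs are in the appendices.

\medskip
\noindent{\bf Notations:} A \emph{band} is a pair $e=(e^b,e^a)\in\R^2$ with $e^b\le e^a$, identified with the interval $[e^b,e^a]$. The projection of $x\in\R$ on it is $[x]_e$. We write $x^\pm:=\max(\pm x,0)$, and $\|\cdot\|_p$ for the norm of $L^p(\P)$.

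\section{Some motivation: a market-maker competing with her next quote}\label{sec:motiv}

This section is heuristic. We ignore the common noise and the market-maker's inventory. Let $z$ be the gain per unit of time that a market-taker would draw from one more unit of the asset. It diffuses with volatility $\eta$, and it decreases when he buys. Facing a constant spread, he declines to trade while $z$ is in some band $[-h,h]$, and otherwise moves to the nearest end of the band. By the usual cube-root law for transaction costs, see Jane\v{c}ek and Shreve \cite{JS}, the spread is of order $h^3/\eta^2$.

\medskip
Suppose that the market-maker lowers one ask so as to sell one more unit. This changes the client's position until his next trade, that is, for some expected time $w$. Over this period $z$ averages about $h/3$, so the sale creates a surplus $hw/3$. In return she must concede a discount, also proportional to $w$, on the units that he was buying anyway. These correspond to the overshoot of $z$ above $h$, which is of order $\eta/\sqrt A$. The deviation therefore pays unless $h\lesssim\eta/\sqrt A$, which means that the spread is at most of order $\eta A^{-3/2}$.

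\medskip
This argument presupposes a constant band. In a general equilibrium, wide quotes might alternate with short sales, and the surplus from a trade depends on all future quotes and may be negative. Our proof deals with this by a maximum principle: we apply the comparison above near the most extreme band that the equilibrium ever uses.

\section{The mean-field problem}\label{sec:model}

\subsection{Probabilistic framework}

Fix a horizon $T>0$. A \emph{public space} is a Polish probability space with a filtration $\F^0=(\Fc^0_t)_{t\in[0,T]}$, generated by a continuous process with values in a Polish space, and an $\F^0$-Brownian motion $W^0$. Everybody observes $\F^0$, which may be larger than the filtration of $W^0$.

\medskip
The representative market-taker has in addition a bounded initial signal and inventory $(b_0,q_0)$, a Brownian motion $W$, request times $(T_n)$ forming a Poisson process of rate $A$ on $[0,T]$, and a sequence of uniform variables used to draw his quotes. These objects are independent of each other and of $\Fc^0_T$. His signal is
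\[
b_t:=b_0+\eta W_t+\eta_0W^0_t,\qquad \eta>0,\quad\eta_0\ge0 .
\]
We write $\E_t$ and $\P_t$ for conditioning on $\Fc^0_t$, using regular conditional probabilities and predictable versions. Statements about $\F^0$-predictable objects hold $\d t\otimes\d\P$--a.e. This suffices, because the request times have densities and are independent of $\Fc_T^0$.

\subsection{Admissible controls}

The mid-price $S$ is a martingale with volatility $\sigma>0$, at which inventories are valued at time $T$. A quote is a pair $\delta=(\delta^b,\delta^a)$ with $\delta^a+\delta^b\ge0$. It stands for the bid $S_t-\delta^b$ and the ask $S_t+\delta^a$. Requests are anonymous, so a \emph{quoting rule} is an $\F^0$-predictable process $\pi$ of probability measures on quotes. The request at $T_n$ is answered by a quote $\delta_n$ drawn from $\pi_{T_n}$, which no other market-taker sees. The rule is \emph{admissible} if, for some constant $K$,
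\begin{equation}\label{eq:adm}
|\delta^b|+|\delta^a|\le K(T-t)\,\Xi_t\quad\pi_t\text{--a.s.},\qquad\text{where }\ \Xi_t:=1+\sup_{s\le t}|\eta_0W^0_s|^2 .
\end{equation}
The factor $T-t$ excludes unbounded profits just before the final valuation. None of our estimates on equilibria depends on $K$.

\medskip
Having seen $\delta_n$, the market-taker buys a quantity $\Delta_n\in\R$, chosen on the basis of his information, with $\sum_n|\Delta_n|$ square-integrable. His inventory, and that of the market-maker per unit mass of clients, are
\[
q_t:=q_0+\sum_{T_n\le t}\Delta_n,\qquad Q_t:=Q_0-\E_t[q_t-q_0],\qquad Q_0\in\R .
\]

\subsection{Optimisation problems and definition of equilibria}

The mid-price does not contribute to expected gains. Following \cite{BBP}, for $\gamma>0$ and $\phi\ge0$, the objectives of the market-taker and of the market-maker are
\begin{align*}
J^m&:=\E\bigg[\int_0^T\big(b_tq_t-\gamma\sigma^2q_t^2\big)\d t-\sum_n\big(\delta^a_n\Delta_n^++\delta^b_n\Delta_n^-\big)\bigg],\\
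J&:=\E\bigg[\sum_n\big(\delta^a_n\Delta_n^++\delta^b_n\Delta_n^-\big)-\phi\sigma^2\int_0^TQ_t^2\,\d t\bigg].
\end{align*}
A market-taker \emph{expects} $\pi$ if he answers every quote optimally, in the belief that his later quotes will be drawn from $\pi$. Such passive beliefs are standard for private offers, see McAfee and Schwartz \cite{MS}. Proposition \ref{prop:taker} shows that his answer is unique. Let $J(\pi';\pi)$ be the payoff of the market-maker when she uses $\pi'$ and the market-takers expect $\pi$.

\begin{definition}\label{def:eq}
An admissible rule $\pi$ is an equilibrium if, for every admissible rule $\pi'$,
\[
\frac{\d}{\d\varepsilon}J\big((1-\varepsilon)\pi+\varepsilon\pi';\pi\big)\Big|_{\varepsilon=0+}\le0 .
\]
\end{definition}

\begin{remark}
The definition says that a market-maker who tries another rule on a small random sample of requests sees no improvement, even after counting all later trades of the clients concerned. It is analogous to the multiself consistency of Piccione and Rubinstein {\rm\cite{PR}}. A Nash equilibrium, meaning that $J(\pi';\pi)\le J(\pi;\pi)$ for all admissible $\pi'$, satisfies it. Our estimates therefore apply to all Nash equilibria, while our existence theorem concerns Definition {\rm\ref{def:eq}} only. A market-maker who can commit maximises $J(\pi;\pi)$ instead.
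\end{remark}

\section{A reformulation in terms of no-trade bands}\label{sec:bands}

\subsection{The competitive benchmark and a change of units}

Set $\ell:=2\gamma\sigma^2$, $\chi:=\phi/\gamma$, and
\[
r_t:=\frac{\chi}{1+\chi}\Big(\E_t[b_t]-\ell\big(Q_0+\E[q_0]\big)\Big),\qquad q^c_t:=\frac{b_t-r_t}{\ell},\qquad Q^c_t:=Q_0-\E_t[q^c_t-q_0].
\]
Then $r=-2\phi\sigma^2Q^c$ is a martingale. If everybody could trade continuously at the price $S_t+(T-t)r_t$, and took it as given, the optimal inventories would be $q^c$ and $Q^c$, and the market would clear. This competitive price has the form of the reservation price of \cite{AS}. The competitive payoffs do not depend on $A$, and are
\[
J^m_c:=\E\int_0^T\big(b_tq^c_t-\gamma\sigma^2(q^c_t)^2-r_t(q^c_t-q_0)\big)\d t,\qquad
J_c:=\E\int_0^T\big(r_t(Q_0-Q^c_t)-\phi\sigma^2(Q^c_t)^2\big)\d t .
\]
We measure positions and prices relative to this benchmark, through
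\[
z_t:=\ell(q^c_t-q_t),\qquad m_t:=\E_t[z_t],\qquad p^b:=-\delta^b-(T-t)r_t,\qquad p^a:=\delta^a-(T-t)r_t .
\]
Let $R:=\|z_0\|_\infty$, $c_n(\Delta):=p^a_n\Delta^+-p^b_n\Delta^-$, and $\Pi:=\E\sum_nc_n(\Delta_n)$. Since $r$ is a martingale, we have $\E\sum_n(T-T_n)r_{T_n}\Delta_n=\E\int_0^Tr_t(q_t-q_0)\d t$. Completing the squares gives
\begin{equation}\label{eq:payoffs}
J^m-J^m_c=-\Pi-\frac1{2\ell}\,\E\int_0^Tz_t^2\,\d t,\qquad J-J_c=\Pi-\frac{\chi}{2\ell}\,\E\int_0^Tm_t^2\,\d t .
\end{equation}

Put $\bar\eta^2:=\eta^2+\eta_0^2/(1+\chi)^2$, $\alpha:=\eta^2/\bar\eta^2\in(0,1]$, and $z_\star:=\bar\eta/\sqrt{2A}$. The \emph{reduced units} are
\begin{equation}\label{eq:units}
\frac1A\ \text{ for time},\quad z_\star\ \text{ for }z,\quad\frac{z_\star}{\ell}\ \text{ for trades},\quad\frac{z_\star}{A}\ \text{ for prices},\quad\frac{z_\star^2}{A\ell}\ \text{ for payoffs}.
\end{equation}
In these units $A=\ell=1$, and the letters $T$ and $R$ stand for $AT$ and $R/z_\star$. Moreover
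\[
z_t=z_0+\xi_t-\sum_{T_n\le t}\Delta_n,
\]
where $\xi$ is a Brownian motion with variance $2t$. It is the sum of a private part with variance $2\alpha t$ and a common part $\xi^0$. We use reduced units in the next two subsections.

\subsection{The problem of the market-takers}

A \emph{band rule} is an $\F^0$-predictable process $\nu$ of probability measures on bands contained in $[-K\Xi_t,K\Xi_t]$, for some constant $K$. Given $\nu$, let $z^{t,x}$ start from $x$ at time $t<T$, move like $\xi$ between requests, and be projected at each $T_n>t$ on a band $e_n$ drawn from $\nu_{T_n}$. Let $X_s:=x+\xi_s-\xi_t$. Let $\tau$ be the first $T_n>t$ such that $X_{T_n}\notin e_n$, with $\tau:=T$ if there is none. We define
\begin{equation}\label{eq:vw}
v(t,x):=\E_t\int_t^Tz^{t,x}_s\,\d s,\qquad w(t,x):=\E_t[\tau-t]\in[1-\ee^{t-T},T-t].
\end{equation}
The map $x\mapsto z^{t,x}_s$ is non-decreasing and $1$-Lipschitz. Since $\alpha>0$, almost surely no $X_{T_n}$ is an end of $e_n$. Hence $\tau$ is almost surely locally constant in $x$, and $\partial_xz^{t,x}_s=\one_{\{s<\tau\}}$ for $s<T$. It follows that $\partial_xv=w$ is continuous in $x$, and that $v(t,\cdot)$ is an increasing bijection of $\R$. The quoting rule \emph{generated} by $\nu$ is the law of
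\[
(p^b,p^a)=\big(v(t,e^b),v(t,e^a)\big),\qquad e\sim\nu_t .
\]

\begin{proposition}\label{prop:taker}
The admissible quoting rules are exactly those generated by band rules. Suppose that a market-taker expects the rule generated by $\nu$. If he is in state $x$ at time $t$ and is shown the prices $(v(t,e^b),v(t,e^a))$, for any band $e$, his unique optimal answer is to move to $[x]_e$. When the rule is indeed used, $z=z^{0,z_0}$ and
\begin{equation}\label{eq:Pi}
\Pi=\E\int_0^Tz_t(z_0+\xi_t-z_t)\,\d t .
\end{equation}
\end{proposition}

\subsection{The problem of the market-maker}

Fix a band rule, let $z:=z^{0,z_0}$, and define, for $t\in(0,T)$,
\begin{gather*}
u(t,x):=\P_t[z_t>x],\qquad F(t,x):=\E_t[(z_t-x)^+],\qquad G(t,x):=\E_t[(x-z_t)^+],\\
g(t,x):=\E_t\int_t^\tau(X_s+\chi m_s)\,\d s .
\end{gather*}
These functions are continuous in $x$. The last one is the joint surplus from transferring one unit to a market-taker in state $x$. The Hamiltonian of the market-maker is
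\begin{equation}\label{eq:Phi}
\Phi_t(e):=\int_{e^a}^{\infty}\psi^a(t,x)\,\d x+\int_{-\infty}^{e^b}\psi^b(t,x)\,\d x,\qquad\psi^a:=gu-wF,\quad\psi^b:=-g(1-u)-wG .
\end{equation}
The functions $\psi^a$ and $\psi^b$ are dynamic versions of the virtual surplus of Myerson \cite{Myerson}.

\begin{proposition}\label{prop:maker}
The rule generated by $\nu$ is an equilibrium if and only if, $\d t\otimes\d\P$--a.e., $\nu_t$ is carried by the bands that maximise $\Phi_t$.
\end{proposition}

\subsection{Main results}

We return to the original units. The three theorems below are proved in Appendices \ref{app:exist}, \ref{app:coase} and \ref{app:commit}.

\begin{theorem}\label{th:exist}
Assume that $\phi<\gamma/3$. For every $A>0$ and $T>0$, there is a public space on which an equilibrium $\pi$ exists. If $\eta_0=0$, the flow of measures $\pi$ can be chosen deterministic.
\end{theorem}

Our main result describes all equilibria. In its statement, $\delta_t$ is a quote drawn from $\pi_t$.

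\begin{theorem}\label{th:coase}
Assume that $\phi<\gamma/3$. There are constants $C$ and $(C_p)_{p\ge1}$, depending only on $\phi/\gamma$ and $\eta_0/\eta$, such that every equilibrium, on every public space, has the following properties.
\begin{itemize}
\item[$(i)$] For almost every $t$ with $1/A\le t\le T-1/A$, almost surely,
\[
\delta^a_t+\delta^b_t\ge\frac{\eta}{11A^{3/2}} .
\]
\item[$(ii)$] For almost every $t$ with $CR/(\eta\sqrt A)\le t\le T$, and every $p\ge1$,
\[
\|\delta^a_t+\delta^b_t\|_p\le\frac{C_p\,\eta}{A^{3/2}},\qquad
\|\delta^a_t-(T-t)r_t\|_p\le\frac{C_p\,\eta\,(T-t)}{\sqrt A},\qquad
\|q_t-q^c_t\|_p\le\frac{C_p\,\eta}{\ell\sqrt A}.
\]
\item[$(iii)$] For $A\ge1$, we have $|J-J_c|+|J^m-J^m_c|\le C'/\sqrt A$, where $C'$ depends neither on $A$ nor on the equilibrium.
\end{itemize}
\end{theorem}

The last theorem shows that the rent is lost because of the lack of commitment.

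\begin{theorem}\label{th:commit}
Assume that $\phi<\gamma/3$. Then $\liminf_{A\to\infty}\sup_\pi J(\pi;\pi)>J_c$, where the supremum is over admissible rules.
\end{theorem}

\section{An explicit stationary solution}\label{sec:stat}

Let $\eta_0=0$, and let $\phi\ge0$ be arbitrary. A \emph{stationary solution} is a constant band $e$ which maximises \eqref{eq:Phi} when $z$ has its invariant law and $w$, $g$ are computed with $T=\infty$. Its spread is $\int_{e^b}^{e^a}w(x)\,\d x$.

\begin{proposition}\label{prop:stat}
There is exactly one stationary solution. In reduced units it is $[-\vartheta,\vartheta]$, where $\vartheta\approx2.104$ is the positive root of $\vartheta^3=3(1+\vartheta)$. In the original units, the spread and the market-maker's trading revenue per unit of time are respectively
\[
\sqrt2\,(1+\vartheta)^2\frac{\eta}{A^{3/2}}\approx13.62\,\frac{\eta}{A^{3/2}},\qquad\text{and}\qquad\frac{(1+\vartheta)\,\eta^2}{4\gamma\sigma^2A}.
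\]
\end{proposition}

The spread depends neither on the volatility of the asset nor on the risk aversions. The formulas of Appendix \ref{app:stat} also give the demand that the market-maker would measure by perturbing her quotes. For $x\ge\vartheta$, $u(x)$ is proportional to $\ee^{-x}$, and $w(x)-1$ is integrable. The intensity of purchases at a large ask $\delta^a$ is therefore asymptotically proportional to $\exp(-k\delta^a)$, with $k=\sqrt2A^{3/2}/\eta$. The exponential form assumed in \cite{AS} thus appears in the tail of the equilibrium demand.

\section{Conclusion}

We have studied a market-making game with common noise in which the market-takers respond to present and future quotes. For $\phi<\gamma/3$, equilibria exist, and all of them approach the competitive outcome as requests become frequent, with a spread of order $A^{-3/2}$. In this setting, the monopolist keeps a rent against fast clients if she can commit to her quotes, and loses it otherwise.

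\medskip
Several questions remain open. We do not know whether the restriction $\phi<\gamma/3$ is necessary, whether the equilibrium is unique, or whether some equilibrium also withstands large deviations by the market-maker. Mean-reverting signals, and the jump signals of \cite{BBP}, are not covered. Finally, public quotes or identified clients would let the market-maker build a reputation, and \cite{AD} suggests that the conclusion could then change.

\appendix

\section{Proofs of Propositions \ref{prop:taker} and \ref{prop:maker}}

We use reduced units in all the appendices except Appendix \ref{app:commit}.

\medskip
\noindent\textit{Step 1: quotes and bands.} For a band rule, \eqref{eq:vw} gives $|v(t,x)|\le K'(T-t)(\Xi_t+|x|)$ for some constant $K'$. The generated rule is therefore admissible.

Conversely, let $\pi$ be admissible. Denote by $T'$ the first request after $t$, and by $p'$ the pair of prices shown at $T'$. Consider the equation
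\begin{equation}\label{eq:fix}
v(t,x)=(1-\ee^{t-T})x+\E_t\big[\one_{\{T'<T\}}[v(T',X_{T'})]_{p'}\big].
\end{equation}
Its Picard iterates, started from $0$, are non-decreasing and $(T-t)$-Lipschitz in $x$, because
\[
1-\ee^{t-T}+\int_t^T\ee^{t-s}(T-s)\,\d s=T-t .
\]
The projections are $1$-Lipschitz, and their ranges have length at most $K'\Xi_T$. Hence, for $j\ge1$, the iterates $j$ and $j+1$ differ by at most $K'\E_t[\Xi_T]\,T^j/j!$. They converge to a solution $v$ whose slopes lie in $[1-\ee^{t-T},T-t]$, and for which $|v(t,0)|$ is at most a constant times $(T-t)\Xi_t$. By \eqref{eq:adm}, the image of the prices under $v(t,\cdot)^{-1}$ is a band rule $\nu$.

If $e'$ is the band corresponding to $p'$, then $[v(T',y)]_{p'}=v(T',[y]_{e'})$. Moreover $(1-\ee^{t-T})x=\E_t\int_t^{T'\wedge T}X_s\,\d s$. Iterating \eqref{eq:fix} over the successive requests shows that $v$ is given by \eqref{eq:vw}. Thus $\nu$ generates $\pi$.

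\medskip
\noindent\textit{Step 2: verification.} By \eqref{eq:payoffs}, after time $t$ the market-taker minimises the expectation of $\frac12\int_t^Tz_s^2\,\d s+\sum_{T_n>t}c_n(\Delta_n)$. Let $V(t,x)$ be this expected cost for $z=z^{t,x}$. The variable $Y_n:=v(T_n,z_{T_n})$ is a subgradient of the convex function $c_n$ at $\Delta_n$. It is also the conditional expectation of $\int_{T_n}^Tz_s\,\d s$ given his information at $T_n$. For any other strategy $(\Delta'_n)$, with state $z'$ started from $x'$, we deduce
\[
\E_t\sum_{T_n>t}\big(c_n(\Delta'_n)-c_n(\Delta_n)\big)\ge\E_t\sum_{T_n>t}Y_n(\Delta'_n-\Delta_n)=\E_t\int_t^Tz_s\big(x'-x-z'_s+z_s\big)\d s .
\]
The expected cost of this strategy is therefore at least
\[
V(t,x)+v(t,x)(x'-x)+\frac12\,\E_t\int_t^T(z'_s-z_s)^2\,\d s .
\]
Hence $V$ is the value function, $\partial_xV=v$, and $V(t,\cdot)$ is strictly convex. The unique minimiser of $v(t,e^a)\Delta^+-v(t,e^b)\Delta^-+V(t,x-\Delta)$ is $\Delta=x-[x]_e$. Finally, $c_n(\Delta_n)=Y_n\Delta_n$ gives \eqref{eq:Pi}. This proves Proposition \ref{prop:taker}.

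\medskip
\noindent\textit{Step 3: the value of one quote.} Keep $m$ fixed, and attribute to a market-taker the contribution
\[
\Psi:=\sum_nc_n(\Delta_n)-\chi\int_0^Tm_sz_s\,\d s .
\]
From state $x$ at time $t$, his expected future contribution is $V(t,x)-\Gamma(t,x)$, where
\[
\Gamma(t,x):=\E_t\int_t^T\Big(\tfrac12(z^{t,x}_s)^2+\chi m_sz^{t,x}_s\Big)\d s,\qquad\partial_x\Gamma=g .
\]
Give him one extra request at time $t$, with band $e$. He moves to $y:=[z_t]_e$ and pays $v(t,y)(z_t-y)$. His expected contribution changes by
\begin{equation}\label{eq:gain}
\Gamma(t,z_t)-\Gamma(t,y)-\int_y^{z_t}\big(v(t,x)-v(t,y)\big)\d x=\int_y^{z_t}\big(g(t,x)-(z_t-x)w(t,x)\big)\d x .
\end{equation}
By Fubini's theorem, the $\E_t$-expectation of \eqref{eq:gain} is $\Phi_t(e)$.

\medskip
\noindent\textit{Step 4: differentiation.} Let $\pi'$ be admissible. The image of its prices under $v(t,\cdot)^{-1}$ is a band rule $\nu'$. Attach to each request a second quote drawn from $\pi'$, and use it with probability $\varepsilon$, independently across requests. Denote the resulting objects by $z^\varepsilon$, $m^\varepsilon$ and $\Psi^\varepsilon$, the last being still defined with the original $m$.

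The number of requests has moments of all orders, and so does the supremum of $|z^\varepsilon|$ and $|\Psi^\varepsilon|$ over all choices of switched quotes. Hence $m^\varepsilon-m=O(\varepsilon)$ in $L^2(\d t\otimes\d\P)$. By \eqref{eq:payoffs}, the payoff changes by $\E[\Psi^\varepsilon-\Psi]+O(\varepsilon^2)$. The same bounds show that switching two or more quotes contributes $O(\varepsilon^2)$. The derivative in Definition \ref{def:eq} is thus the expected sum, over $n$, of the effect on $\Psi$ of switching only the $n$-th quote.

Given $\Fc^0_T$, the requests with their two quotes form a Poisson process. By Mecke's formula \cite[Theorem 4.1]{LP}, an expected sum over its points equals the integral, against its intensity, of the expectation with one point added. By Step 3, the derivative is
\[
\E\int_0^T\!\!\int\Phi_t(e)\,(\nu'_t-\nu_t)(\d e)\,\d t .
\]
This is non-positive if $\nu_t$ is carried by maximisers. Otherwise, some rational band $e'$ satisfies $\Phi_t(e')>\int\Phi_t\,\d\nu_t$ on a predictable set of positive measure. Quoting the prices of $e'$ on that set is admissible and gives a positive derivative. This proves Proposition \ref{prop:maker}.\qed

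\section{A maximum principle for the bands}\label{app:max}

Assume that $\chi<1/3$, and set
\[
\lambda:=\frac{1-3\chi}{18},\qquad\beta:=\frac{\lambda\alpha}{32}.
\]
Constants $C$, $C_p$ and $L_0$ depend only on $\chi$, $\alpha$ and, where indicated, $p$. In particular they do not depend on $T$ or $R$. A large common shock can widen the bands for a while, and we allow for this through the processes
\[
N_t:=\sup_{s\le t}\big\{|\xi^0_t-\xi^0_s|-\beta(t-s)\big\},\qquad
M_t:=\max\Big(R-\beta t,\ \sup_{s\le t}\big\{N_s^k-\beta(t-s)\big\}\Big).
\]
Here $k\in\{2,3\}$. We will take $k=2$ for existence and $k=3$ for the estimates on equilibria. Clearly $0\le N_t\le M_t^{1/k}$, $R\le M_0$, and $M_s\le M_t+\beta(t-s)$ for $s\le t$.

By time reversal, $N_t$ has exponential tails, uniformly in $t$. On $[j,j+1]$, $N$ is bounded by $N_j$ plus the oscillation of $\xi^0$. Hence $N^*_j:=\sup_{[j,j+1]}N$ has moments of all orders, bounded uniformly in $j$. By Markov's inequality, for integers $j\le t$, the $p$-th moment of $((N^*_j)^k-\beta(t-j-1))^+$ is at most $C_p(1+t-j)^{-2}$. Summing over $j$ gives
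\begin{equation}\label{eq:M}
\|M_t\|_p\le C_p+(R-\beta t)^+ .
\end{equation}
For a constant $H\ge0$, we say that a band rule satisfies $(\mathrm B_H)$ if its bands at time $t$ are contained in $[-H-M_t,H+M_t]$.

\begin{proposition}\label{prop:max}
There is $L_0\ge1$ with the following property. Let a band rule satisfy $(\mathrm B_H)$ with $H\ge L_0$. Then $\Phi_t$ attains its maximum, and all its maximisers are contained in
\[
I_t:=\big[-(1-\lambda)H-M_t,\ (1-\lambda)H+M_t\big].
\]
Moreover, $w(t,x)\le C(H+M_t)^2$ for $|x|\le H+M_t$.
\end{proposition}

\begin{proof}
Fix $t\in(0,T)$ and work under $\P_t$. Let $L$ be any number with $L\ge H+M_t$, so that $L\ge L_0$. The constant $L_0$ will be increased finitely many times.

\medskip
\noindent\textit{Step 1: the last request.} Let $t-\theta$ be the time of the last request before $t$, with $\theta=t$ if there is none. Then $\theta$ is a standard exponential variable capped at $t$. We have $|z_{t-\theta}|\le H+M_t+\beta\theta$ and $|\xi^0_t-\xi^0_{t-\theta}|\le N_t+\beta\theta$. Therefore
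\begin{equation}\label{eq:last}
z_t=\mu+\sqrt{2\alpha\theta}\,\mathcal N,\qquad|\mu|\le H+M_t+N_t+2\beta\theta,
\end{equation}
where $\mathcal N$ is standard Gaussian and independent of $(\mu,\theta)$. In particular $0<u<1$, and $F,G>0$. Applied at time $s$, \eqref{eq:last} also gives $|m_s|\le H+M_s+N_s+4$.

\medskip
\noindent\textit{Step 2: purchases near an extreme state are small.} We claim that
\begin{equation}\label{eq:forward}
\frac{F(t,x)}{u(t,x)}\le L-x+2\lambda L,\qquad x\in[0,L].
\end{equation}
Put $L_1:=(1+\lambda)L$ and $\bar\theta:=8L/\alpha$. On $\{\theta\le\bar\theta\}$ we have $|\mu|\le L+\sqrt L+\lambda L/2\le L_1$ and $\sqrt{2\alpha\theta}\le4\sqrt L$. For $d,y\ge0$, $\P[\mathcal N>d+y]\le\ee^{-y^2/2}\,\P[\mathcal N>d]$, so that $\E[(\mathcal N-d)^+]\le2\,\P[\mathcal N>d]$. Consequently
\[
F(t,L_1)\le8\sqrt L\,u(t,L_1)+\E_t\big[|z_t|\one_{\{\theta>\bar\theta\}}\big].
\]
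The last term vanishes if $t\le\bar\theta$. If $t>\bar\theta$, it is at most $CL\ee^{-8L/\alpha}$ by \eqref{eq:last}, while
\[
u(t,L_1)\ge\P[L\le\theta\le2L]\;\P\big[\mathcal N>\sqrt{8L/\alpha}\big]\ge\ee^{-2L}\ee^{-5L/\alpha}\ge\ee^{-7L/\alpha}.
\]
In both cases $F(t,L_1)\le(8\sqrt L+1)u(t,L_1)$. Since $F(t,x)\le(L_1-x)u(t,x)+F(t,L_1)$ and $u(t,\cdot)$ is non-increasing, \eqref{eq:forward} follows.

\medskip
\noindent\textit{Step 3: the time until the next trade.} Let $|x|\le L$. For $s\ge t$, let $N'_s$ be defined like $N_s$, with the supremum restricted to $[t,s]$, and put $O_s:=\sup_{[t,s]}N'$. Then $N_s\le N_t+N'_s$, so that $M_s\le(M_t^{1/k}+O_s)^k$. Using $N_s\le M_s^{1/k}$ and Young's inequality, we get
\[
H+M_s+N_s+4\le(1+\lambda)L+C(1+O_s^k).
\]
Let $D_s$ be the absolute increment of $\xi$ since the last request in $(t,s)$, or since $t$ if there is none. If $s\le\tau$, then $X$ was inside the band at that request. With Step 1, this gives, for $s\in[t,\tau]$,
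\begin{equation}\label{eq:env}
\max(|X_s|,|m_s|)\le(1+\lambda)L+Y,
\end{equation}
where
\[
Y:=Z(1+\tau-t)^{1/5},\qquad Z:=C\sup_{s\in[t,T]}\frac{1+O_s^k+D_s}{(1+s-t)^{1/5}}.
\]
The processes $N'$ and $D$ are independent of $\Fc^0_t$, and their suprema over unit intervals have uniformly bounded moments of all orders. Hence $\E_t[Z^p]\le C_p\sum_{j\ge1}j^{-p/5}$, which is finite for $p>5$.

In the rest of this proof, norms are taken under $\P_t$. The Burkholder--Davis--Gundy and H\"older inequalities give, for $p\ge1$,
\[
\|\tau-t\|_p^{1/2}\le C_p\big(L+\|Y\|_{2p}\big),\qquad\|Y\|_{2p}\le C_p\|1+\tau-t\|_p^{1/5}.
\]
These norms are finite since $\tau\le T$. It follows that
\begin{equation}\label{eq:tau}
\|\tau-t\|_p\le C_pL^2,\qquad\|Y\|_p\le C_pL^{2/5}.
\end{equation}
This proves the last assertion of the proposition.

Now let $Y':=(Y-\lambda L)^+$. By \eqref{eq:tau}, $\E_t[(Y')^2]\le(\lambda L)^{-8}\E_t[Y^{10}]\le CL^{-4}$. As $w(t,x)\ge\frac12\min(1,T-t)$, we also have $\|\tau-t\|_2\le\min(T-t,CL^2)\le CL^2w(t,x)$. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities then yield
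\begin{equation}\label{eq:rem}
\E_t\big[Y'(\tau-t)\big]+\E_t\big[Y'(X_\tau-x)^2\big]\le Cw(t,x).
\end{equation}

\medskip
\noindent\textit{Step 4: the surplus near an extreme state is large.} Put $L_2:=(1+2\lambda)L$. By \eqref{eq:env}, $|X|$ and $|m|$ are at most $L_2+Y'$ on $[t,\tau]$. Apply It\^o's formula to $f(y):=(y-x)^2(y+L_2)$, which satisfies $f(x)=0$ and $f''(y)=6y-4x+2L_2$. With \eqref{eq:rem},
\[
6\,\E_t\int_t^\tau X_s\,\d s-(4x-2L_2)\,w(t,x)=\E_t[f(X_\tau)]\ge-\E_t\big[Y'(X_\tau-x)^2\big]\ge-Cw(t,x).
\]
Also $\E_t\int_t^\tau m_s\,\d s\ge-(L_2+C)w(t,x)$. Since $\frac13+\chi<\frac23$, we obtain, for $L_0$ large,
\begin{equation}\label{eq:backward}
\frac{g(t,x)}{w(t,x)}\ge\frac{2x}3-\Big(\frac13+\chi\Big)L_2-C\ge\frac{2x}3-\Big(\frac13+\chi+2\lambda\Big)L .
\end{equation}

\medskip
\noindent\textit{Step 5: conclusion.} Let $x\ge(1-\lambda)H+M_t$, and choose $L:=\max(x,H+M_t)$. Then $(1-\lambda)L\le x\le L$. By \eqref{eq:forward} and \eqref{eq:backward},
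\[
\frac{g(t,x)}{w(t,x)}-\frac{F(t,x)}{u(t,x)}\ge\Big(\frac13-\chi-\frac{17}3\lambda\Big)L=\frac{\lambda L}3>0 .
\]
To the right of $I_t$ we therefore have $\psi^a>0$ and $g>0$, and hence $\psi^b<0$. By symmetry, $\psi^b>0>\psi^a$ to the left of $I_t$. If a band is not contained in $I_t$, projecting its two ends on $I_t$ thus strictly increases \eqref{eq:Phi}. Since $\Phi_t$ is continuous, the proposition follows.
\end{proof}

\section{Proof of Theorem \ref{th:exist}}\label{app:exist}

We first solve a game with constrained bands, and then remove the constraint by Proposition \ref{prop:max}. The idea of discretising the common noise and passing to a weak limit is due to Carmona, Delarue, and Lacker \cite{CDL}.

\medskip
\noindent\textit{Step 1: functional spaces.} Take $k=2$ and $\Lambda_t:=L_0+M_t$. This is a continuous non-anticipative function of the path $\omega$ of $\xi^0$, and $\Lambda_t\le K\Xi_t$ for some $K$. Let $E$ be the set of bands contained in $[-1,1]$. Let $\Vc$ be the set of positive measures on $[0,T]\times E$ whose first marginal is Lebesgue measure. It is convex, compact and metrisable for weak convergence.

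Given $(\omega,\rho)\in C([0,T])\times\Vc$, let the pairs $(T_n,e_n)$ form a Poisson process with intensity $\rho$, and use the band $\Lambda_{T_n}(\omega)e_n$ at $T_n$. Define $\hat m$, $\hat v$ and $\hat\Gamma$ like $m$, $v$ and $\Gamma$, but keeping $(\omega,\rho)$ fixed and averaging over the private randomness only. Let $\hat\Phi_t(e;\omega,\rho)$ be the private average of the left-hand side of \eqref{eq:gain}, computed with $\hat v$, $\hat\Gamma$ and $y=[z_t]_{\Lambda_te}$.

The function $\hat\Phi$ is bounded by a polynomial in $\sup|\omega|$, and is continuous in $(t,e,\omega,\rho)$. Indeed, all measures in $\Vc$ have mass $T$. Along a convergent sequence, Skorokhod's representation theorem therefore couples the Poisson processes so that they have the same number of points, and these points converge almost surely. The limiting times are almost surely distinct, and different from any given time. The states are finite compositions of translations and projections, so they converge too, and dominated convergence applies.

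Suppose now that $\rho=\rho_t(\d e)\d t$ is predictable on a public space, and let $\nu_t$ be the image of $\rho_t$ under $e\mapsto\Lambda_te$. The law of $z_t$ given $(\xi^0,\rho)$ depends only on the past, and \eqref{eq:gain} is linear in $(v,\Gamma)$. The Hamiltonian of $\nu$ therefore satisfies
\begin{equation}\label{eq:hat}
\Phi_t(\Lambda_te)=\E_t\big[\hat\Phi_t(e;\xi^0,\rho)\big].
\end{equation}

\medskip
\noindent\textit{Step 2: fixed-point theorem.} Choose continuous processes $\omega^j$, adapted to the filtration of $\xi^0$, each with finitely many possible paths, which converge uniformly to $\xi^0$ almost surely. Delayed linear interpolation of rounded and truncated values will do. Let $\mathcal S_j$ be the set of maps from the paths of $\omega^j$ to $\Vc$ such that two paths which agree on $[0,s]$ have images which agree on $[0,s]\times E$. This set is non-empty, convex and compact. The function
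\[
(\rho,\rho')\in\mathcal S_j^2\longmapsto\E\int\hat\Phi_t\big(e;\xi^0,\rho(\omega^j)\big)\,\rho'(\omega^j)(\d t,\d e)
\]
is continuous, and affine in $\rho'$. Its set of maximisers in $\rho'$ is thus non-empty and convex, and has a closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point. We denote its value at $\omega^j$ by $\rho^j$.

\medskip
\noindent\textit{Step 3: passage to the limit.} The laws of $(\xi^0,\rho^j)$ are tight on $C([0,T])\times\Vc$. Endow this space with a limit point of these laws, and with the filtration $\F^0$ generated by the restrictions of the canonical pair $(\xi^0,\rho)$ to $[0,t]$. The independence of the increments of $\xi^0$ from the past is preserved in the limit. We thus obtain a public space, on which $\rho$ has a predictable disintegration. If $\eta_0=0$, then $W^0$ plays no role, we take $\omega^j=0$, and $\rho$ is deterministic.

Fix $s<s'$, $e'\in E$, and a continuous $[0,1]$-valued function $\zeta$ of the restriction of $(\omega,\rho)$ to $[0,s]$. On $(s,s']$, mix $\rho^j_t$ with the Dirac mass at $e'$, giving weight $\zeta(\omega^j,\rho^j)$ to the latter. This defines an element of $\mathcal S_j$, so
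\[
\E\bigg[\zeta(\omega^j,\rho^j)\int_{(s,s']\times E}\big(\hat\Phi_t(e';\xi^0,\rho^j)-\hat\Phi_t(e;\xi^0,\rho^j)\big)\rho^j(\d t,\d e)\bigg]\le0 .
\]
By Step 1, this inequality passes to the limit, where \eqref{eq:hat} lets us replace $\hat\Phi$ by $\Phi$. By a monotone class argument, $\Phi_t(\Lambda_te')\le\int\Phi_t\,\d\nu_t$, $\d t\otimes\d\P$--a.e. Letting $e'$ range over a countable dense set, we see that $\nu_t$ is carried by the maximisers of $\Phi_t$ among the bands contained in $[-\Lambda_t,\Lambda_t]$.

\medskip
\noindent\textit{Step 4: removing the constraint.} The band rule $\nu$ satisfies $(\mathrm B_{L_0})$. By Proposition \ref{prop:max}, the unconstrained maximum of $\Phi_t$ is attained by a band contained in $[-\Lambda_t,\Lambda_t]$. Hence $\nu_t$ is carried by unconstrained maximisers, and Proposition \ref{prop:maker} concludes the proof.\qed

\section{Proof of Theorem \ref{th:coase}}\label{app:coase}

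Let $\nu$ generate an equilibrium, and take $k=3$.

\medskip
\noindent\textit{Step 1: a universal bound on the bands.} We have $\sup_{s\le t}|\xi^0_s|\le2M_t^{1/3}+2\beta T$. Hence $\Xi_t$ is at most a constant times $1+M_t^{2/3}$, and $\nu$ satisfies $(\mathrm B_H)$ for some finite $H$. If $H\ge L_0$, Propositions \ref{prop:maker} and \ref{prop:max} show that it also satisfies $(\mathrm B_{(1-\lambda)H})$. After finitely many iterations, $\nu$ satisfies $(\mathrm B_{L_0})$.

\medskip
\noindent\textit{Step 2: proof of $(ii)$.} Put $L:=L_0+M_t$. By Proposition \ref{prop:max}, the spread is
\[
v(t,e^a)-v(t,e^b)=\int_{e^b}^{e^a}w(t,x)\,\d x\le CL^3 .
\]
By \eqref{eq:M}, its $L^p$ norm is at most $C_p$ for $t\ge R/\beta$. Next, \eqref{eq:last} and \eqref{eq:M} give
\begin{equation}\label{eq:z}
\|z_s\|_p\le C_p\big(1+(R-\beta s)^+\big).
\end{equation}
The argument for \eqref{eq:last} also applies to $z^{t,\pm L}_s$, with $\theta$ capped at $s-t$, so these processes satisfy \eqref{eq:z} as well. Since $v(t,-L)\le p^a\le v(t,L)$, we get $\|p^a\|_p\le C_p(T-t)$ for $t\ge R/\beta$. Converting these three bounds with \eqref{eq:units} gives $(ii)$.

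\medskip
\noindent\textit{Step 3: proof of $(iii)$.} By \eqref{eq:payoffs}, \eqref{eq:Pi} and \eqref{eq:z},
\[
|J-J_c|+|J^m-J^m_c|\le C\int_0^T\big(1+(R-\beta t)^+\big)\big(1+R+\sqrt T\big)\d t\le C(T+R^2)\big(1+R+\sqrt T\big).
\]
In reduced units, $T$ and $R^2$ are proportional to $A$, so the right-hand side is $O(A^{3/2})$. The unit of payoff is proportional to $A^{-2}$, which gives $(iii)$.

\medskip
\noindent\textit{Step 4: proof of $(i)$.} Let $e$ maximise $\Phi_t$. Widening a band is always possible, so $\psi^a(t,e^a)\ge0$ and $\psi^b(t,e^b)\ge0$. As $0<u<1$, this gives
\begin{equation}\label{eq:foc}
g(t,e^a)\ge w(t,e^a)F(t,e^a)>0,\qquad-g(t,e^b)\ge w(t,e^b)G(t,e^b)>0 .
\end{equation}
After each trade, $z^{t,x}$ restarts from an end of the current band. Splitting $[t,T]$ at the trades, we obtain
\[
v(t,x)+\chi\,\E_t\int_t^Tm_s\,\d s=g(t,x)+\E_t\sum_{T_n>t}\Big(g(T_n,e^a_n)\one_{\{z^{t,x}_{T_n-}>e^a_n\}}+g(T_n,e^b_n)\one_{\{z^{t,x}_{T_n-}<e^b_n\}}\Big).
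\]
By \eqref{eq:foc}, and since $z^{t,x}$ is non-decreasing in $x$, each term of the sum is non-decreasing in $x$. Hence so is $v-g$. The spread $\Sigma:=v(t,e^a)-v(t,e^b)$ therefore satisfies
\[
\Sigma\ge g(t,e^a)-g(t,e^b)\ge(1-\ee^{t-T})\big(F(t,e^a)+G(t,e^b)\big).
\]
By \eqref{eq:vw}, we also have $\Sigma\ge(1-\ee^{t-T})(e^a-e^b)$. Moreover $\E_t|z_t-e^a|\le F(t,e^a)+G(t,e^b)+e^a-e^b$. Adding the two bounds on $\Sigma$ and using \eqref{eq:last},
\[
2\Sigma\ge(1-\ee^{t-T})\,\E_t|z_t-e^a|\ge(1-\ee^{t-T})\,\E\big[\sqrt{2\alpha\theta}\,|\mathcal N|\big].
\]
For $1\le t\le T-1$ we have $\P[\theta\ge1]=\ee^{-1}$, so $\Sigma\ge(1-\ee^{-1})\ee^{-1}\sqrt{\alpha/\pi}$, where $\pi$ denotes here the usual constant. The unit of price is $\bar\eta/(\sqrt2A^{3/2})$, and $(1-\ee^{-1})\ee^{-1}/\sqrt{2\pi}>1/11$. This proves $(i)$.\qed

\section{Proof of Theorem \ref{th:commit}}\label{app:commit}

We use the original units, in which $\xi$ has variance $\bar\eta^2t$. Fix $h>0$, and let $\pi^A$ be generated by the constant band $[-h,h]$. By \eqref{eq:payoffs}, \eqref{eq:Pi} and $\E[m_t^2]\le\E[z_t^2]$,
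\[
\ell\big(J(\pi^A;\pi^A)-J_c\big)\ge\E\int_0^T\Big(z_t(z_0+\xi_t)-\Big(1+\frac\chi2\Big)z_t^2\Big)\d t .
\]
At the request times, $z$ coincides with the two-sided Skorokhod reflection in $[-h,h]$ of the step path with successive values $z_0+\xi_{T_n}$. The reflection map is Lipschitz on c\`adl\`ag paths for the uniform norm, see Kruk, Lehoczky, Ramanan, and Shreve \cite{KLRS}. As $A\to\infty$, $z$ therefore converges in $L^2(\d t\otimes\d\P)$ to the reflection $\zeta$ of $z_0+\xi$.

The functions $h^2x-x^3/3$ and $x^4-2h^2x^2$ have zero derivative at $\pm h$. It\^o's formula, applied to $(h^2\zeta-\zeta^3/3)(z_0+\xi)$ and to $\zeta^4-2h^2\zeta^2$, gives, as $h\to0$,
\[
\E\int_0^T\zeta_t(z_0+\xi_t)\,\d t=\E\int_0^T(h^2-\zeta_t^2)\,\d t+O(h^3),\qquad\E\int_0^T\zeta_t^2\,\d t=\frac{Th^2}3+O(h^4).
\]
Hence
\[
\liminf_{A\to\infty}\ \ell\big(J(\pi^A;\pi^A)-J_c\big)\ge\frac{(2-\chi)Th^2}{6}+O(h^3),
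\]
which is positive for small $h$.\qed

\section{Proof of Proposition \ref{prop:stat}}\label{app:stat}

Write the band as $[\bar x-\vartheta,\bar x+\vartheta]$, and put $y:=x-\bar x$. The invariant density of $z$ is
\[
\frac{\exp\big(-(|y|-\vartheta)^+\big)}{2(1+\vartheta)}.
\]
Indeed, this function equals its second derivative outside the band and is constant inside. At each end, its derivative jumps down by the mass projected there per unit of time. Thus $m=\bar x$, and $F=u$ for $y\ge\vartheta$. Since the density is log-concave, $F/u$ is non-increasing, so $F\ge u$ everywhere.

We have $g=g_0+(1+\chi)\bar xw$, where $w$ and $g_0$ are the $C^1$ solutions with at most linear growth of
\[
w''-\one_{\{|y|>\vartheta\}}w+1=0,\qquad g_0''-\one_{\{|y|>\vartheta\}}g_0+y=0 .
\]
The function $w$ is even and $g_0$ is odd in $y$. With $D:=\vartheta^3/(3(1+\vartheta))$,
\[
w=\begin{cases}1+\vartheta+\frac12(\vartheta^2-y^2),&0\le y\le\vartheta,\\[2pt]1+\vartheta\,\ee^{\vartheta-y},&y\ge\vartheta,\end{cases}
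\qquad
g_0=\begin{cases}\big(1-D+\frac12\vartheta^2\big)y-\frac16y^3,&0\le y\le\vartheta,\\[2pt]y+D\,\ee^{\vartheta-y},&y\ge\vartheta.\end{cases}
\]

If the band maximises $\Phi$, then \eqref{eq:foc} excludes $\vartheta=0$. The first-order conditions are then $g=w$ at the upper end and $g=-w$ at the lower end. They force $\bar x=0$ and $D=1$, that is $\vartheta^3=3(1+\vartheta)$.

Conversely, for these values, $g$ is odd and increasing, while $w$ is positive and decreases on $[0,\infty)$. So $g-w$ has the sign of $x-\vartheta$, and the same holds for $\psi^a=u(g-wF/u)$. The function $\psi^b$ is its mirror image. The band therefore maximises $\Phi$.

The spread is $\int_{-\vartheta}^\vartheta w=2\vartheta(1+\vartheta)+\frac23\vartheta^3=2(1+\vartheta)^2$. The volume traded on each side per unit of time is $F(\vartheta)=1/(2(1+\vartheta))$, so the revenue rate is $1+\vartheta$. It remains to apply \eqref{eq:units}.\qed

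\end{document}
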